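# Sparse Recovery of Optimal Order from Independent Strongly Mixing Columns in Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathbf X_n$ be an $n\times p$ matrix with $p\asymp n^\tau$, $\tau>1$. Its columns are independent copies of a centered, strictly stationary sequence with unit variance, strong mixing coefficients $O(m^{-a})$ and tails $O(x^{-q})$, $q>2$. The largest correlation between columns can certify sparse recovery only up to sparsity $O(\sqrt n)$. We prove that if $a>\tau$ and $(\tau-1)/a+2\tau/q<1$, then almost surely, for all large $n$, basis pursuit recovers every vector with at most $cn/\log p$ nonzero coordinates. No matrix achieves a larger order. If either inequality is reversed, the conclusion fails for some such sequence. When $\tau/a+(2\tau+2)/q<1$, we also show that the worst-case order of the restricted isometry property is $n^{(s-2\tau)/(s-2)}$, where $1/s=1/q+1/(2a)$. The proofs rest on an entropy argument for matrices with i.i.d. columns.

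**Keywords:** coherence; compressed sensing; mixing sequence; null space property; restricted isometry property

**MSC:** 60B20; 60F15; 94A12

## 1. Introduction

Compressed sensing reconstructs a sparse vector $x\in\mathbb R^p$ from $n\ll p$ measurements $\mathbf X_nx$. The standard method is basis pursuit:
$$\text{minimize }\|z\|_1\quad\text{subject to }\mathbf X_nz=\mathbf X_nx .$$
We say that $\mathbf X_n$ has *recovery of order $k$* if every $x$ with at most $k$ nonzero coordinates is the unique solution.

A matrix with unit columns has this property when $(2k-1)L<1$, where $L$ is the largest absolute inner product of two distinct columns. This mutual incoherence condition connects compressed sensing with the largest absolute off-diagonal entry $L_n$ of the sample correlation matrix. Ref. [2] found the limit laws of $L_n$ for i.i.d. entries, and Ref. [3] applied such laws to sensing matrices. Zhao and Zhang [1] allowed each column to be a time series.

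**Theorem 1** ([1])**.** *Suppose that the columns of $\mathbf X_n$ are i.i.d. and that the rows are strictly stationary with $\alpha(m)=O(e^{-m})$. Let $p\asymp n^\tau$, and let the entries be centered, with variance one and a finite moment of order greater than $12+16\tau$. Then $\sqrt{n/\log p}\,L_n\to2\sigma$ a.s., where $\sigma^2=\lim n^{-1}E(\sum_{t\le n}X_{t,1}X_{t,2})^2$.*

The application proposed in [1] is compressed sensing, where this law leads to sparsity of order $\sqrt{n/\log p}$. By the Welch bound, mutual incoherence can never certify more than $O(\sqrt n)$ when $p\ge2n$. Gaussian matrices have recovery of order $n/\log(p/n)$, and no matrix does better [4]. This leaves two questions. Are independent time series as good as Gaussian noise for sensing? If so, how much dependence and how heavy a tail can be allowed?

For independent columns, the usual way past $\sqrt n$ is the restricted isometry property (RIP) of [5]. Ref. [6] established it for columns with subexponential linear forms, and Ref. [8] treated fixed linear images of subgaussian matrices. Ref. [7] considered columns with concentrated norms whose linear forms have tails $O(x^{-s})$. For $p\asymp n^\tau$ and $s>4\tau$, it obtained RIP of order $n^{(s-4\tau)/(s-4)-\varepsilon}$ and showed that the exponent cannot exceed $(s-2\tau)/(s-2)$.

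Refs. [9,10] reached the optimal order of recovery without RIP, using independent rows and about $\log p$ moments. In polynomial dimension, the argument of [9] needs all column norms to be $O(\sqrt n)$. For i.i.d. Pareto entries this requires tail exponent at least $2\tau+2$. Incoherent deterministic matrices can also perform well far beyond $\sqrt n$ [11,12], but those results concern typical sparse vectors rather than all of them.

This paper answers both questions for $\tau>1$, apart from one boundary line of parameters. The main step shows that for i.i.d. columns, a very weak coherence bound and a polynomial tail bound on projections already give recovery of order $n/\log p$. The same method closes the gap between the two exponents of [7] for i.i.d. columns.

Two devices are borrowed from other areas: the pinning lemma of [14,15], and spectral filtering from robust statistics [16]. Tail conditions on projections were used in [13] for covariance estimation.

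For a strictly stationary sequence $(X_t)$, put
$$\alpha(m)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge m)\}.$$
Section 2 states the results, Section 3 collects the tools, and Section 4 proves the positive statements. Section 5 gives the examples that show sharpness.

## 2. Main Results

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The restriction of $x$ to a set $S$ is $x_S$. The letter $\Pi$ always denotes an orthogonal projection. Positive constants $c,C$ may change from line to line.

**Assumption 1.** *The sequence $(X_t)_{t\in\mathbb Z}$ is strictly stationary, with $EX_1=0$ and $EX_1^2=1$. For some $a>0$, $q\in(2,\infty]$ and $K\ge1$,*
$$\alpha(m)\le Km^{-a}\quad(m\ge1),\qquad P(|X_1|>x)\le Kx^{-q}\quad(x>0).$$
*For $q=\infty$, the second condition means $|X_1|\le K$.*

**Assumption 2.** *The sequences $(X_{t,j})_t$, $j\ge1$, are independent copies of $(X_t)$, and $\mathbf X_n=(X_{t,j})_{1\le t\le n,\,1\le j\le p}$. Here $p=p_n$ satisfies $0<c_1\le p/n^\tau\le c_2<\infty$ for some $\tau>1$.*

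**Remark 1.** For $\tau>1$, the hypotheses of Theorem 1 imply these assumptions with $q=12+16\tau$ and every $a$.

**Theorem 2.** *(i) Under Assumptions 1 and 2, suppose that*
$$a>\tau,\qquad \frac{\tau-1}{a}+\frac{2\tau}{q}<1. \tag{1}$$
*There are constants $c,C$, depending on $\tau,c_1,c_2$ and the law of $(X_t)$, such that the following holds with $k=\lfloor cn/\log p\rfloor$. Almost surely, for all large $n$,*
$$\|x_S\|_1\le\tfrac14\|x\|_1+C\sqrt{k/n}\,\|\mathbf X_nx\|\qquad\text{for all }x\in\mathbb R^p,\ |S|\le k. \tag{2}$$
*In particular, $\mathbf X_n$ has recovery of order $k$.*

*(ii) If $a\le\tau$, there is a bounded sequence satisfying Assumption 1 for which recovery of order $1$ fails with probability bounded away from zero.*

*(iii) If $(\tau-1)/a+2\tau/q>1$, there are $\varepsilon>0$ and a sequence satisfying Assumption 1 for which recovery of order $n^{1-\varepsilon}$ fails with probability tending to one.*

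Inequality (2) is the robust null space property, so recovery is also stable under noise and approximate sparsity [4, Chapter 4]. To our knowledge, the following consequence is new even for independent entries.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $\alpha(m)$ decays faster than every power. Then the conclusion of Theorem 2(i) holds whenever $q>2\tau$. For $2<q<2\tau$, it fails for i.i.d. symmetric Pareto entries with tail exponent $q$.*

For a matrix $A$, let $A_T$ consist of the columns indexed by $T$. The restricted isometry constant is
$$\delta_k(A)=\max_{|T|\le k}\|A_T'A_T-I\|.$$

**Theorem 3.** *Under Assumptions 1 and 2, define $s$ by $1/s=1/q+1/(2a)$.*

*(i) Suppose that*
$$\frac\tau a+\frac{2\tau+2}{q}<1, \tag{3}$$
*and put $k_*=n^{(s-2\tau)/(s-2)}$. For every $\delta>0$ there is $c>0$ such that $P(\delta_{\lfloor ck_*\rfloor}(\mathbf X_n/\sqrt n)\le\delta)\to1$.*

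*(ii) Under (3), there is a sequence satisfying Assumption 1 for which $\delta_k(\mathbf X_n/\sqrt n)\to\infty$ in probability whenever $k/k_*\to\infty$.*

*(iii) If the left side of (3) exceeds $1$, there is a sequence satisfying Assumption 1 for which $P(\delta_1(\mathbf X_n/\sqrt n)\ge1)\to1$.*

**Remark 2.** For bounded sequences, both (1) and (3) reduce to $a>\tau$. As $a$ decreases to $\tau$, the worst-case RIP exponent $(a-\tau)/(a-1)$ tends to zero. Recovery keeps the order $n/\log p$ throughout this range, and at $a=\tau$ it can fail at order $1$.

The positive parts follow from two general theorems. Let $\xi_1,\dots,\xi_p$ be i.i.d. vectors in $\mathbb R^n$ with an arbitrary law $\pi$, and let $A=(\xi_1,\dots,\xi_p)$. Fix $\eta\in(0,1)$, put $\mu=p^{-\eta}$, and assume $1/\mu\le n\le p$. Define the event
$$\mathcal G=\{\tfrac12\le\|\xi_j\|^2\le2\text{ for all }j,\quad|\langle\xi_i,\xi_j\rangle|\le\mu\text{ for all }i\ne j\}.$$

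**Theorem 4.** *Suppose that for some $K\ge1$ and every $\Pi$,*
$$\pi\{\|\Pi\xi\|^2>K\operatorname{rank}(\Pi)/n+\mu\}\le\mu^2/p. \tag{4}$$
*There is $C=C(\eta,K)$ such that on $\mathcal G$, outside an event of probability at most $C/p$,*
$$\|x_S\|_1\le C\sqrt k\,\|Ax\|+C\Big[\Big(\frac{k\log p}{n}\Big)^{1/4}+\mu^{1/5}\Big]\|x\|_1$$
*for all $x\in\mathbb R^p$ and all $|S|\le k\le n$.*

Let $H$ be $A'A$ with its diagonal replaced by zeros, and put $\Delta_k=\max_{|T|\le k}\|H_{TT}\|$. Define
$$Q_\theta(u)=\inf\{x\ge0:\pi(|\langle\xi,\theta\rangle|>x)\le u\},\qquad \Lambda_k=\sup_{\|\theta\|=1}\ p\int_0^{k/p}Q_\theta(u)^2\,du .$$

**Theorem 5.** *Let $k\le n$. Suppose that for every $m\in[1,k]$ and every $\Pi$,*
$$\pi\{\|\Pi\xi\|^2>\mu\operatorname{rank}(\Pi)/m+\mu\}\le\mu^2m/p. \tag{5}$$
*There is $C=C(\eta)$ such that on $\mathcal G$, outside an event of probability at most $C/p$,*
$$\min(\Delta_k,1)\le C\big(\sqrt{\Lambda_k}+\mu^{1/200}\big).$$

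**Corollary 2.** *Let $p\asymp n^\tau$ with $\tau>1$, and let $s>4\tau$. Suppose that the i.i.d. columns of $A$ satisfy $P(\sqrt n|\langle\xi_1,\theta\rangle|>x)\le Kx^{-s}$ for all unit $\theta$ and all $x>0$. Suppose also that $\max_j|\|\xi_j\|^2-1|\to0$ in probability. Then $\delta_{\lfloor n^\zeta\rfloor}(A)\to0$ in probability for every $0<\zeta<(s-2\tau)/(s-2)$.*

**Remark 3.** The exponent in Corollary 2 matches the upper bound in [7]. We do not treat $\tau=1$, equality in the second condition of (1), or equality in (3).

## 3. Preliminaries

The first three lemmas are standard.

**Lemma 1.** *Let $\mathcal F=\sigma(X_t,t\le0)$. Let $U$ be $\mathcal F$-measurable and $V$ be $\sigma(X_t,t\ge m)$-measurable, both square integrable. Then*
$$|\operatorname{Cov}(U,V)|\le4\int_0^{\alpha(m)}Q_U(u)Q_V(u)\,du,$$
*where $Q_U,Q_V$ are the upper quantile functions of $|U|,|V|$. In particular, $E|E(V|\mathcal F)-EV|\le4\|V\|_\infty\alpha(m)$. Moreover, a strongly mixing stationary sequence with finite variance has a spectral density.*

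**Proof of Lemma 1.** See [17, Chapter 1] and [18, Chapter 17]. □

**Lemma 2.** *Let $(d_b)$ be a finite sequence of real martingale differences.*

*(i) If $|d_b|\le c_b$, where the $c_b$ are predictable and $\sum c_b^2\le v$ for a constant $v$, then $P(|\sum d_b|>x)\le2e^{-x^2/(2v)}$.*

*(ii) For $s\ge1$, $E|\sum d_b|^{2s}\le C_s\{E(\sum E(d_b^2|\mathcal F_{b-1}))^s+\sum E|d_b|^{2s}\}$.*

**Proof of Lemma 2.** These are the Azuma–Hoeffding inequality and Burkholder's inequality [19]. □

**Lemma 3.** *Let $\pi_N$ be the empirical measure of $N\ge2$ independent points with law $\pi$. Let $\mathcal C$ be a suitably measurable class of sets with VC dimension at most $d$, $d\ge1$. Then $E\sup_{\mathcal C}|\pi_N-\pi|\le C\sqrt{d/N}$. With probability at least $1-1/N$, every set in $\mathcal C$ of $\pi$-measure at least $Cd\log N/N$ contains one of the points.*

**Proof of Lemma 3.** See [20, Section 8.3] and [21]. □

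The next lemma lets us assume that a column carries only $O(\log p)$ bits of information.

**Lemma 4.** *Let $n\le p$. There is a random probability measure $\hat\pi$ with at most $p^{10}$ atoms that has the following properties. The unconditional law of $p$ independent draws from $\hat\pi$ is within $p^{-8}$ of $\pi^{\otimes p}$ in total variation. With probability at least $1-C/p$, the measures $\hat\pi$ and $\pi$ differ by at most $p^{-3}$ on every set of the form $\{\xi:\xi'B\xi>x\}$.*

**Proof of Lemma 4.** Take $\hat\pi=\pi_N$ with $N=p^{10}$. The $p$ draws select distinct indices except with probability at most $p^2/N$. Given that they do, their law is $\pi^{\otimes p}$. The sets in question have VC dimension at most $n^2+1$, so Lemma 3 and Markov's inequality give the last claim. □

The first step in the next proof is the pinning lemma of [14,15].

**Lemma 5.** *Let $Y_1,Y_2,\dots$ be conditionally i.i.d. given some random element, with values in a set of at most $N$ points. For every integer $t\ge1$ there is $0\le r<t$ with the following property. Put $W=(Y_1,\dots,Y_r)$, $Y=Y_{r+1}$ and $\bar Y=Y_{r+2}$, and let $\nu_w$ be the law of $Y$ given $W=w$. Suppose that, for every $w$,*
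$$\iint f_w\,d\nu_w\,d\nu_w=0,\qquad\iint f_w^2\,d\nu_w\,d\nu_w\le V.$$
*Then, for $f=f_W(Y,\bar Y)$ and every $\kappa>0$,*
$$\big|E f1_{\{|f|\le\kappa\}}\big|\le\frac{2\kappa\log N}{t}+\frac{2V}{\kappa}.$$

**Proof of Lemma 5.** Let $h_r\in[0,\log N]$ be the conditional entropy of $Y_{r+1}$ given $Y_1,\dots,Y_r$. By exchangeability, the conditional mutual information of $Y$ and $\bar Y$ given $W$ is $h_r-h_{r+1}$. Choose $r<t$ for which this is at most $\iota=(\log N)/t$.

Let $\rho$ be the law of $(W,Y,\bar Y)$, and put $\rho_0(w,y,\bar y)=P(W=w)\nu_w(y)\nu_w(\bar y)$. The mutual information is the relative entropy of $\rho$ with respect to $\rho_0$. Hence $\sum(\sqrt\rho-\sqrt{\rho_0})^2\le\iota$. Also,
$$|\rho-\rho_0|\le(\sqrt\rho-\sqrt{\rho_0})^2+2\sqrt{\rho_0}\,|\sqrt\rho-\sqrt{\rho_0}|.$$
For $g=f1_{\{|f|\le\kappa\}}$, the Cauchy–Schwarz inequality now gives $|\rho(g)-\rho_0(g)|\le\kappa\iota+2\sqrt{V\iota}$. Finally, $|\rho_0(g)|=|\rho_0(f-g)|\le V/\kappa$, and $2\sqrt{V\iota}\le\kappa\iota+V/\kappa$. □

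**Lemma 6.** *Let $\lambda>0$ and $\mu\in(0,1]$. Suppose that $\pi\{\|\Pi\xi\|^2>\lambda\operatorname{rank}\Pi+\mu\}\le\omega$ for every $\Pi$. Let $\nu$ be any probability measure on $\{\|y\|^2\le2\}$. Then there are a symmetric set $\mathcal R$ with $\pi(\mathcal R)\le2\omega/\mu$ and a projection $\Pi$ such that*
$$\|\Pi y\|^2\le4\mu\quad(y\notin\mathcal R),\qquad\int_{\mathcal R^c}(I-\Pi)yy'(I-\Pi)\,d\nu\preceq2\lambda I .$$

**Proof of Lemma 6.** Start with $\mathcal R=\emptyset$. Let $\Pi$ project onto the eigenvectors of $\Sigma=\int_{\mathcal R^c}yy'\,d\nu$ with eigenvalues above $2\lambda$. Put $d=\operatorname{rank}\Pi$ and $\mathcal R_1=\{y:\|\Pi y\|^2>\lambda d+\mu\}$. Then
$$2\lambda d\le\operatorname{tr}(\Pi\Sigma)\le\lambda d+\mu+2\nu(\mathcal R_1\setminus\mathcal R).$$
Add $\mathcal R_1$ to $\mathcal R$. Repeat if this increased $\nu(\mathcal R)$ by more than $\mu$, and stop otherwise.

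There are at most $1/\mu+1\le2/\mu$ rounds, which bounds $\pi(\mathcal R)$. In the last round $\lambda d\le3\mu$, which gives the first property. The second holds because enlarging $\mathcal R$ can only decrease $\Sigma$. □

## 4. Proofs

Throughout, $\ell=\log p$ and $p$ is large. By Lemma 4, in proving Theorems 4 and 5 we may assume that $\pi$ has at most $p^{10}$ atoms. The right sides of (4) and (5) are then doubled. We keep the original $Q_\theta$, so that $\pi(|\langle\xi,\theta\rangle|>Q_\theta(u))\le u+p^{-3}$.

**Proof of Theorem 4.** Put $L=\lceil40/\eta\rceil$ and $e_t=\sqrt{\ell/(nt)}+\sqrt\mu\,\ell/t$. Let $x_1^*\ge x_2^*\ge\cdots$ be the ordered absolute coordinates of $x$. For an integer $1\le t\le n$, let $F_t$ be the event that $\mathcal G$ holds and some $x$ violates
$$\frac14\sum_{j>Lt}(x_j^*)^2\le\|Ax\|^2+C_1e_t\|x\|_1^2. \tag{6}$$
We claim that $P(F_t)\le p^{-2}$ if $C_1=C_1(\eta,K)$ is large. Suppose otherwise, and write $P^*,E^*$ for probability and expectation conditional on $F_t$.

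*Step 1: sampling from a violating vector.* For each $A\in F_t$, choose a violating $x=x(A)$ with $\|x\|_1=1$. Put $y_j=\operatorname{sign}(x_j)\xi_j$. Given $A$, draw an index $J$ with probabilities $|x_j|$, and put $Y=y_J$. This variable has at most $2p^{10}$ possible values.

Apply Lemma 5 under $P^*$ to repeated draws. It gives $W$, the laws $\nu_w$, and two further draws $Y=y_J$ and $\bar Y=y_{\bar J}$.

Apply Lemma 6 to each $\nu_w$ with $\lambda=K/n$. It gives $\Pi_w$ and $\mathcal R_w$, with $\pi(\mathcal R_w)\le4\mu/p$. Call $j$ *good* if $\xi_j\notin\mathcal R_W$, and *bad* otherwise.

The sets $\mathcal R_w$ are deterministic, and there are at most $p^{11t}$ of them. Under the original law, the probability that one of them contains at least $Lt$ columns is at most $p^{11t}(4\mu)^{Lt}\le p^{-9}$. Under $P^*$ it is therefore at most $p^{-7}$. Hence
$$E^*\sum_{j\text{ good}}x_j^2\ge E^*\sum_{j>Lt}(x_j^*)^2-p^{-7}. \tag{7}$$

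*Step 2: a test vector.* Define
$$z_w(y)=1_{\{y\notin\mathcal R_w\}}(I-\Pi_w)y-h_w,$$
where $h_w$ is chosen so that $z_w$ has mean zero under $\nu_w$. By Lemma 6,
$$\|h_w\|^2\le2K/n\le2K\mu,\qquad\int z_wz_w'\,d\nu_w\preceq(2K/n)I.$$
Consider the kernel
$$f_w(y,\bar y)=\langle y,z_w(\bar y)\rangle+\langle z_w(y),\bar y\rangle-\langle z_w(y),z_w(\bar y)\rangle .$$
Under $\nu_w\otimes\nu_w$, each of its three terms has mean zero and second moment at most $4K/n$. Thus Lemma 5 applies with $V=36K/n$.

Put $f=f_W(Y,\bar Y)$ and $Z=\sum_j|x_j|z_W(y_j)$. Given $A$ and $W$, the draws $Y,\bar Y$ are independent with mean $Ax$. Therefore
$$E^*(f\mid A,W)=2\langle Ax,Z\rangle-\|Z\|^2\le\|Ax\|^2. \tag{8}$$

*Step 3: the size of the kernel.* If $J\ne\bar J$, then $|f|\le C\sqrt\mu$. This follows from $|\langle Y,\bar Y\rangle|\le\mu$, the bound on $h_W$, and $\|\Pi_Wy_j\|\le2\sqrt\mu$ for good $j$. If $J=\bar J$ is bad, then $z_W(Y)=-h_W$, and again $|f|\le C\sqrt\mu$. If $J=\bar J$ is good, then
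$$f=\|(I-\Pi_W)Y\|^2+O(\sqrt\mu)\ge\tfrac14 .$$

Take $\kappa=C\sqrt\mu+\sqrt{t/(n\ell)}$, which is less than $1/4$. The event $\{|f|>\kappa\}$ is then exactly the event that $J=\bar J$ is good. Lemma 5 gives
$$E^*f\ge\frac14E^*\sum_{j\text{ good}}x_j^2-Ce_t .$$
With (7), (8) and $p^{-7}\le e_t$, this shows that (6) holds in $P^*$-expectation when $C_1$ is large. That contradicts the choice of $x$ and proves the claim.

*Step 4: summation.* On $\mathcal G$, outside an event of probability at most $1/p$, inequality (6) now holds for all $x$ and all $t\le n$. For $2L\le j\le n$, use it with $t=\lfloor j/(2L)\rfloor$. Its left side is at least $j(x_j^*)^2/8$, so
$$x_j^*\le Cj^{-1/2}\|Ax\|+C\big[(\ell/n)^{1/4}j^{-3/4}+\mu^{1/4}\ell^{1/2}j^{-1}\big]\|x\|_1 .$$
For the first $2L$ ranks, use the bound $\frac12|x_i|\le|\langle\xi_i,Ax\rangle|+\mu\|x\|_1$, valid on $\mathcal G$ for every $i$. Summing over $j\le k$ completes the proof, since $\mu^{1/4}\ell^{3/2}\le C\mu^{1/5}$. □

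**Proof of Theorem 5.** Put $\gamma=\mu^{1/100}$ and fix $m\in[\gamma^{-50},k]$. Call $(T,u,v)$ *admissible* if $u,v\in\mathbb R^p$ are supported on $T$ and
$$|T|\le\min(k,m/\gamma),\quad\|A_T\|^2\le5,\quad\|u\|,\|v\|\le1,\quad\|u\|_\infty\le m^{-1/2}.$$
We claim that on $\mathcal G$, outside an event of probability at most $p^{-2}$, every admissible triple satisfies
$$u'Hv\le C_2\big(\sqrt{\Lambda_k}+\sqrt\gamma\big). \tag{9}$$
Suppose otherwise. As before, let $P^*$ be the law conditioned on failure, and select a violating triple as a function of $A$.

*Step 1: sampling.* Put $B=\sqrt{m/\gamma}$, so that $\|u\|_1,\|v\|_1\le B$. Given $A$, let $b$ equal $\operatorname{sign}(u_j)\xi_j$ with probability $|u_j|/B$, and zero with the remaining probability. Draw $d$ independently in the same way from $v$. Apply Lemma 5 to $Y=(b,d)$ with $t=\lceil\gamma^2m\rceil$, and write $\bar Y=(\bar b,\bar d)$.

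Apply Lemma 6, with $\lambda=\mu/m$, to the law of $b$ given $W=w$. This gives $\Pi_w$ and $\mathcal R_w$, with $\pi(\mathcal R_w)\le4\mu m/p$. Put
$$g=b1_{\{b\notin\mathcal R_W\}},\qquad h_w=E^*(g\mid W=w)=\|h_w\|\theta_w,$$
where $\theta_w$ is a unit vector. Let $u^\circ$ be $u$ restricted to $\{j:\xi_j\notin\mathcal R_W\}$. Then $Bh_W=E^*(Au^\circ\mid W)$, so $\|h_W\|\le\sqrt5/B\le\sqrt5\gamma^{25}$.

For a fixed $w$, binomial tail bounds show that both of the following hold, except with original probability $C2^{-\gamma m}$:

- At most $\gamma m$ columns lie in $\mathcal R_w$.
- For every $i>\gamma m$, the $i$th largest of the numbers $|\langle\xi_j,\theta_w\rangle|$ is at most $Q_{\theta_w}(i/(8p))$.

There are at most $\exp(C\gamma^2m\ell)$ values of $w$. Since $\gamma\ell\to0$ and $\gamma m\ge\gamma^{-49}$, both statements hold for all $w$ with $P^*$-probability at least $1-1/p$.

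The first statement gives $\|u-u^\circ\|\le\sqrt\gamma$. As $\|H_{TT}\|\le5$,
$$E^*|(u-u^\circ)'Hv|\le C\sqrt\gamma. \tag{10}$$
In the sum $\sum_j|u_j||\langle\xi_j,\theta_W\rangle|$, the $\lfloor\gamma m\rfloor$ largest inner products contribute at most $\sqrt\gamma\|A_T\|$. By the second statement and the Cauchy–Schwarz inequality, the others contribute at most $\sqrt{8\Lambda_k}$. The sum never exceeds $\sqrt5$. Thus
$$E^*B\|h_W\|=E^*\langle Au^\circ,\theta_W\rangle\le C\big(\sqrt{\Lambda_k}+\sqrt\gamma\big). \tag{11}$$

*Step 2: the variance.* Let $f=\langle g-h_W,\bar d\rangle$. Under $\nu_w\otimes\nu_w$, it has mean zero and second moment at most $\operatorname{tr}(\Sigma_g\Sigma_d)$. Here $\Sigma_g$ and $\Sigma_d$ are the second moment matrices of $g$ and $d$ given $W=w$. Admissibility and Lemma 6 give
$$\Sigma_g\preceq\frac5mI,\qquad\Sigma_g\preceq\frac{4\mu}mI+2\Pi_w\Sigma_g\Pi_w,\qquad\operatorname{tr}(\Pi_w\Sigma_g\Pi_w)\le4\mu .$$
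We have $\Sigma_d=B^{-1}E^*(\sum_j|v_j|\xi_j\xi_j'\mid W=w)$. Split it as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the terms with $|v_j|>\gamma^{-10}m^{-1/2}$. Then
$$\operatorname{tr}\Sigma_1\le2\gamma^{10},\qquad\operatorname{tr}\Sigma_2\le2,\qquad\|\Sigma_2\|\le5\gamma^{-10}/m.$$
Use the first bound on $\Sigma_g$ against $\Sigma_1$, and the second against $\Sigma_2$. This gives
$$\operatorname{tr}(\Sigma_g\Sigma_d)\le(10\gamma^{10}+8\mu+40\mu\gamma^{-10})/m\le C\gamma^{10}/m .$$
Lemma 5 with $\kappa=\gamma^6$ now yields
$$B^2\big|E^*f1_{\{|f|\le\kappa\}}\big|\le C\gamma^3\ell. \tag{12}$$

*Step 3: proof of (9).* Let $D$ be the event that $b$ and $\bar d$ are drawn from the same column. Then $P^*(D)\le B^{-2}$. Off $D$, we have $|f|\le\mu+\sqrt2\|h_W\|\le\kappa$. Hence
$$E^*(u^\circ)'Hv=B^2E^*\langle g,\bar d\rangle1_{D^c}=B^2E^*f1_{\{|f|\le\kappa\}}+BE^*\langle h_W,Av\rangle+O(\gamma^6).$$
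Since $\|Av\|\le\sqrt5$, estimates (10)–(12) contradict the choice of the triple when $C_2$ is large. This proves the claim.

*Step 4: summation.* Use (9) for the values $m=\gamma^{-r}\le k$ with integer $r\ge50$. There are at most $100/\eta$ of them. Let $\varepsilon=C(\sqrt{\Lambda_k}+\sqrt\gamma)$ with $C$ large. We may assume $\varepsilon<1$.

Suppose $\Delta_k>\varepsilon$. Choose a minimal set $T_0$ with $|T_0|\le k$ and $\|H_{T_0T_0}\|>\varepsilon$. Removing one column leaves a matrix of squared norm at most $3$, so $\|A_{T_0}\|^2\le5$. Take a unit vector $x$ on $T_0$ with $|x'Hx|>\varepsilon$, and let $x^{(r)}$ keep its $\lfloor\gamma^{-r}\rfloor$ largest coordinates in absolute value. Then
$$x'Hx=(x^{(50)})'Hx^{(50)}+2\sum_{r\ge50}(x^{(r+1)}-x^{(r)})'H\,\frac{x^{(r+1)}+x^{(r)}}2 .$$
The first term is at most $\mu\gamma^{-50}=\sqrt\mu$ in absolute value. Each nonzero summand, and its negative, comes from an admissible triple with $m=\gamma^{-r}$. So (9) gives $|x'Hx|\le\varepsilon$, a contradiction. □

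We now verify the hypotheses for mixing sequences. Let $X=(X_1,\dots,X_n)'$, let $\Sigma_n=EXX'$, and let $\bar X$ be an independent copy of $X$. Put
$$\beta=\frac{1+a}{1+2a/q}.$$
The second condition in (1) says that $\beta>\tau$. Condition (3) says that $\beta>\tau+1$.

**Lemma 7.** *Under Assumption 1, let $a_0<a$ and $\beta_0<\beta$. There are $c>0$ and sets $\mathcal N_n\subset\mathbb R^n$ such that, for all large $n$ and every $\Pi$,*
$$P(X\notin\mathcal N_n)\le n^{1-\beta_0}, \tag{13}$$
$$P\big(X\in\mathcal N_n,\ |\|\Pi X\|^2-\operatorname{tr}(\Pi\Sigma_n)|>n^{1-c}\big)\le n^{-a_0}, \tag{14}$$
$$P\big(X,\bar X\in\mathcal N_n,\ |\langle X,\Pi\bar X\rangle|>n^{1-c}\big)\le n^{-2a_0}. \tag{15}$$

**Proof of Lemma 7.** Since $\beta\le1+a$, we may assume $a_0>\max(\beta_0-1,0)$. Let $\varepsilon>0$ be small. Put
$$m=\lfloor n^{8\varepsilon}\rfloor,\qquad r=\lfloor n/m^2\rfloor,\qquad\omega=n^{6\varepsilon}r^{-a}=o(n^{-a_0}).$$
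Let $U\in\mathbb R^n$ have coordinates $X_t1_{\{|X_t|\le n^\varepsilon\}}-EX_t1_{\{|X_t|\le n^\varepsilon\}}$.

Divide $\{1,\dots,n\}$ into $m$ intervals of nearly equal length, and remove the first $r$ points of each. Call the remaining pieces blocks. Let $U_b\in\mathbb R^n$ be the restriction of $U$ to block $b$. Let $\mathcal F_b$ be generated by the process up to the end of that block, with $\mathcal F_0$ trivial. Put
$$R_b=E(U_b|\mathcal F_{b-1}),\quad M_b=U_b-R_b,\quad R=\sum_bR_b,\quad M=\sum_bM_b .$$
The vectors $U,M,R$ have norm $O(n^{1/2+\varepsilon})$. The vectors $U_b$, $M_b$ and $U-M-R$ have norm $O(n^{1/2-3\varepsilon})$. Lemma 1 gives $E\|R\|^2\le Cn^{1+2\varepsilon}\alpha(r)$, so
$$P(\|R\|>n^{1/2-2\varepsilon})\le C\omega. \tag{16}$$

*Quadratic forms.* Outside the event in (16),
$$\|\Pi U\|^2=\sum_b\|\Pi U_b\|^2+2\sum_b\Big\langle M_b,\Pi\sum_{i<b}M_i\Big\rangle+O(n^{1-\varepsilon}).$$
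In the first sum, subtract from each term its conditional mean given $\mathcal F_{b-1}$. Lemma 2(i) applies to the resulting martingale with $v=Cn^{2-4\varepsilon}$. By Lemma 1, the sum of the conditional means is within $Cn^{1+2\varepsilon}\alpha(r)$ of its expectation in $L^1$.

The second sum is a martingale. Let $\Pi^<$ be the strictly lower block-triangular part of $\Pi$. Dyadic splitting writes $\Pi^<$ as a sum of $\lceil\log_2m\rceil$ matrices of norm at most one. The $b$th increment is bounded by $Cn^{1/2-3\varepsilon}$ times the norm of $\Pi^<M$ on block $b$, and this bound is predictable. So Lemma 2(i) applies with $v=Cn^{2-4\varepsilon}\log^2n$.

Thus $\|\Pi U\|^2$ is within $Cn^{1-\varepsilon}$ of a constant, except with probability $C\omega$. Since $\|\Pi U\|^2\le Cn^{1+2\varepsilon}$, for small $\varepsilon$ we obtain
$$P\big(|\|\Pi U\|^2-E\|\Pi U\|^2|>Cn^{1-\varepsilon}\big)\le C\omega. \tag{17}$$

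*Bilinear forms.* With bars denoting the independent copy,
$$\langle U,\Pi\bar U\rangle=\langle M,\Pi\bar U\rangle+\langle R,\Pi\bar M\rangle+\langle R,\Pi\bar R\rangle+O(n^{1-2\varepsilon}).$$
Each of the first two terms is a martingale after conditioning on one copy, and Lemma 2(i) applies with $v=Cn^{2-4\varepsilon}$. The third term is $O(n^{1-\varepsilon})$ unless the event in (16) occurs for both copies. Hence
$$P(|\langle U,\Pi\bar U\rangle|>Cn^{1-\varepsilon})\le C\omega^2. \tag{18}$$

*Removing the truncation.* Put $\varepsilon_1=\varepsilon\min(1,(q-2)/2)$ and
$$\mathcal N_n=\Big\{x:\ \|x\|^2\le2n,\ \sum_tx_t^21_{\{|x_t|>n^\varepsilon\}}\le n^{1-\varepsilon_1}\Big\}.$$
Let $\chi_t=X_t^21_{\{|X_t|>n^\varepsilon\}}$. Then $E\chi_t\le Cn^{-2\varepsilon_1}$, so $E\|\Pi U\|^2$ is within $Cn^{1-\varepsilon_1}$ of $\operatorname{tr}(\Pi\Sigma_n)$. On $\{X\in\mathcal N_n\}$ we have $\|X-U\|\le Cn^{(1-\varepsilon_1)/2}$. Therefore (17) and (18) give (14) and (15) with $c=\varepsilon_1/3$.

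For (13), by (17) with $\Pi=I$ it remains to bound $P(\sum\chi_t>n^{1-\varepsilon_1})$. This is zero for $q=\infty$. For $q<\infty$ we use a Fuk–Nagaev argument; compare [17, Chapter 6]. Put
$$r_1=\lceil n^{(1-2\varepsilon_1)/(1+2a/q)}\rceil,\qquad h=r_1^{a/q},$$
so that $r_1h^2\asymp n^{1-2\varepsilon_1}$. We have $E\sum_t(\chi_t-h^2)_+\le Cnh^2r_1^{-a}$.

Let $V_b\in[0,r_1h^2]$ be the sums of $\min(\chi_t,h^2)$ over consecutive blocks of length $r_1$. Treat odd and even $b$ separately, and let $E_b$ denote conditioning on the process up to the end of block $b-2$. By Lemma 1, $\sum E_bV_b$ is within $Cnh^2r_1^{-a}$ in $L^1$ of its mean, which is $o(n^{1-\varepsilon_1})$. Since $e^y\le1+2y$ on $[0,1]$,
$$E\exp\Big\{\sum_b(V_b-2E_bV_b)/(r_1h^2)\Big\}\le1 .$$
Markov's inequality now gives
$$P\Big(\sum_t\chi_t>n^{1-\varepsilon_1}\Big)\le Cn^{\varepsilon_1}h^2r_1^{-a}+2e^{-cn^{\varepsilon_1}}\le Cn^{1-(1-2\varepsilon_1)\beta}.$$
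For small $\varepsilon$, this proves (13). □

**Lemma 8.** *Under Assumption 1, suppose that $1/s=1/q+1/(2a)<1/2$. Then $P(|\langle X,\theta\rangle|>x)\le Cx^{-s}$ for all $n$, all unit $\theta\in\mathbb R^n$ and all $x>0$.*

**Proof of Lemma 8.** Fix $n$. Consider the sums $S=\sum_t\theta_t(\varphi(X_t)-E\varphi(X_t))$, where $\theta$ is a unit vector and $\varphi$ is a Borel function with $|\varphi(y)|\le|y|$. Let $\Gamma$ be the supremum of $x^sP(|S|>x)$ over these sums and all $x>0$. It is finite because $s<q$. We bound it independently of $n$.

For an integer $r\ge1$, put $h=Kr^{a/q}$ and $B=2h\sqrt r=2Kr^{a/s}$. Thus $r^{-a}\asymp B^{-s}$. Split $\varphi$ according to whether $|y|\le h$, and write $S=S_{\le}+S_>$ for the corresponding centered sums.

By Lemma 1, the covariances at lag $i$ of the unweighted terms of $S_>$ are $O(\max(i,r)^{-a(1-2/q)})$. Since $a(1-2/q)>1$,
$$ES_>^2\le Cr^{-a}B^2 .$$
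Similarly, the covariances of the unweighted terms of $S_\le$ are absolutely summable, uniformly in $r$ and $\varphi$.

Write $S_\le=\sum_bU_b$ over consecutive blocks of length $r$, and let $w_b$ be the norm of $\theta$ on block $b$. Then $|U_b|\le Bw_b$ and $EU_b^2\le Cw_b^2$. Restrict $b$ to one parity, and let $E_b$ denote conditioning up to the end of block $b-2$.

Suppose that $V_b$ is a centered function of block $b$ with $|V_b|\le c_b$. For $b\le i$, Lemma 1 gives
$$|E(E_bV_b\cdot E_iV_i)|=|E(E_bV_b\cdot V_i)|\le4c_bc_i\,\alpha((i-b+1)r).$$
As $a>1$, it follows that $E(\sum E_bV_b)^2\le Cr^{-a}\sum c_b^2$. Apply this to $U_b$ and to $U_b^2-EU_b^2$. With $V=\sum E_bU_b^2$, we obtain
$$E\Big(\sum E_bU_b\Big)^2\le Cr^{-a}B^2,\qquad\operatorname{Var}V\le Cr^{-a}B^4 .$$
Since $EV\le C$ and $0\le V\le B^2$, we get $EV^s\le C(1+B^{2s-4}\operatorname{Var}V)\le CB^s$.

The definition of $\Gamma$ and the bound $|U_b|\le Bw_b$ give $E|U_b|^{2s}\le C\Gamma B^sw_b^{2s}$. By Lemma 2(ii),
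$$E\Big|\sum(U_b-E_bU_b)\Big|^{2s}\le C(1+\Gamma)B^s .$$
Combining both parities with $S_>$, we find for every $\lambda\ge1$ that
$$P(|S|>5\lambda B)\le CB^{-s}(1+\lambda^{-2s}\Gamma).$$
The values of $B$ start at $2K$ and have bounded consecutive ratios. Hence $\Gamma\le C\lambda^s+C\lambda^{-s}\Gamma$. Choosing $\lambda$ large completes the proof. □

**Proof of Theorem 2(i).** Some columns may have very large norms. We remove them separately in several windows of rows.

Choose $\tau<a_0<a$ and $\tau<\beta_0<\beta$, and an integer $D$ with $D(\beta_0-1)>a_0$. Among the rows, take $D$ windows of length $n_0=\lfloor n/(2D)\rfloor$, separated by gaps of length $n_0$. Call a column *regular* in a window if its restriction to that window lies in $\mathcal N_{n_0}$.

A given column is irregular in every window with probability at most
$$n_0^{D(1-\beta_0)}+D\alpha(n_0)\le Cn^{-a_0}.$$
Thus, except with probability $Cn^{\tau-a_0}$, every column is regular in some window.

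Let $\psi$ be the spectral density, normalized to have integral one on $[0,1]$. Choose $K_0\ge1$ with $\int(\psi-K_0/2)_+\le1/20$. Let $\mathcal E$ be the span of the eigenvectors of $\Sigma_{n_0}$ with eigenvalues at most $K_0$. If $\Pi$ projects onto $\mathcal E^\perp$, then
$$\operatorname{tr}(\Pi\Sigma_{n_0})\le\tfrac12K_0\operatorname{rank}\Pi+n_0/20\le\tfrac12\operatorname{tr}(\Pi\Sigma_{n_0})+n_0/20 .$$
So $\mathcal E$ carries at least nine tenths of the trace of $\Sigma_{n_0}$.

Fix a window, and let $X^{(j)}$ be the restriction of column $j$ to it. By (13) and Markov's inequality, at most $n^{1-c}$ columns are irregular there, except with probability $Cn^{-c}$. Condition on their indices and on their values in the window. At least $p/2$ columns remain, and their restrictions are i.i.d., conditioned to lie in $\mathcal N_{n_0}$.

Let $\Pi_0$ project onto the vectors of $\mathcal E$ that are orthogonal to all irregular $X^{(j)}$. Then $0.8n_0\le\operatorname{tr}(\Pi_0\Sigma_{n_0})\le n_0$. For regular $j$, put
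$$\xi_j=\Pi_0X^{(j)}/\sqrt{n_0}.$$

Given $\Pi$, let $\Pi_1$ project onto $\Pi_0(\operatorname{range}\Pi)\subset\mathcal E$. Then
$$\|\Pi\Pi_0y\|\le\|\Pi_1y\|\ \text{ for all }y,\qquad\operatorname{tr}(\Pi_1\Sigma_{n_0})\le K_0\operatorname{rank}\Pi .$$
As $a_0>\tau$, estimate (14) gives (4) for the $\xi_j$, with $K=K_0$ and a small $\eta$. By (14) and (15), the event $\mathcal G$ fails with probability at most $C(pn^{-a_0}+p^2n^{-2a_0})$.

The projection $\Pi_0$ annihilates the irregular columns. Hence $\|\sum_{j\text{ regular}}x_j\xi_j\|\le\|\mathbf X_nx\|/\sqrt{n_0}$ for every $x\in\mathbb R^p$. Theorem 4 therefore gives, except with probability $Cn^{-c}$,
$$\sum_{j\in S,\ j\text{ regular}}|x_j|\le C\sqrt{k/n}\,\|\mathbf X_nx\|+C\big[(k\ell/n)^{1/4}+o(1)\big]\|x\|_1$$
for all $x$ and all $|S|\le k\le n_0$. Sum over the $D$ windows and take $k\ell/n$ small. This proves (2) with probability at least $1-Cn^{-c}$.

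Now apply this to the matrices with $2^i$ rows and $\lceil c_22^{(i+1)\tau}\rceil$ columns. By the Borel–Cantelli lemma, they satisfy (2) almost surely for all large $i$. Up to the constants, (2) is preserved by deleting columns and by at most doubling the number of rows. It thus holds for $2^i\le n<2^{i+1}$.

Finally, (2) gives $\|x_S\|_1<\|x_{S^c}\|_1$ for every nonzero $x\in\ker\mathbf X_n$ and every $|S|\le k$. This is equivalent to recovery of order $k$. □

**Proof of Theorem 3(i).** Condition (3) implies $a>\tau$, $\beta>\tau+1$ and $s>2\tau$. Apply Lemma 7 with $a_0>\tau$ and $\beta_0>\tau+1$, and take $A=\mathbf X_n/\sqrt n$.

Lemma 8 gives $\|\Sigma_n\|\le C$. By (13) and (14), condition (4) holds for some constant $K$ and all small $\eta$. Since $\tau>1$, we may also arrange $k_*\le\mu n/K$. Then (5) holds for $k\le k_*$.

By (13)–(15), $P(\mathcal G)\to1$ and $\max_j|\|\xi_j\|^2-1|\to0$ in probability. Lemma 8 gives $Q_\theta(u)\le Cn^{-1/2}u^{-1/s}$, so
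$$\Lambda_k\le C\,\frac kn\Big(\frac pk\Big)^{2/s}\le C(k/k_*)^{1-2/s}. \tag{19}$$
The result follows from Theorem 5 and the inequality $\delta_k(A)\le\Delta_k+\max_j|\|\xi_j\|^2-1|$. □

**Proof of Corollaries 1 and 2.** If $q>2\tau$, then (1) holds for all large $a$. This proves the first part of Corollary 1. The second part is shown in Example 2.

For Corollary 2, choose $s_0\in(4\tau,s)$ with $\zeta<(s_0-2\tau)/(s_0-2)$. Minkowski's inequality gives $E\|\Pi\xi_1\|^{s_0}\le C(\operatorname{rank}\Pi/n)^{s_0/2}$. The left side of (5) is therefore at most $C(m/(\mu n))^{s_0/2}$. For small $\eta$, this is at most $\mu^2m/p$ whenever $m\le n^\zeta$.

Conditioning on one column at a time gives $P(\mathcal G^c)\le o(1)+Cp^2(\mu\sqrt n)^{-s}$. This tends to zero for small $\eta$, because $s>4\tau$. The computation in (19) gives $\Lambda_{\lfloor n^\zeta\rfloor}\to0$, and Theorem 5 applies. □

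## 5. Examples

As is customary for polynomial mixing, the examples are built from rare long runs; compare [17, Chapter 9].

For $r=1,2,4,\dots$, declare each interval of $r$ consecutive integers *active* with probability $r^{-1-a}$, independently. Let $I(t)$ be the longest active interval containing $t$, taking the leftmost in a tie. Then $P(|I(t)|\ge r)\le Cr^{-a}$.

Attach independent symmetric signs $\epsilon_t$ to the integers and $\epsilon_I$ to the intervals. Define
$$X_t^{\rm A}=c_0\epsilon_t1_{\{|I(t)|=1\}},\qquad X_t^{\rm B}=c_0\epsilon_t|I(t)|^{a/q},\qquad X_t^{\rm C}=c_0\epsilon_{I(t)}|I(t)|^{a/q},$$
where $c_0$ normalizes the variance in each case. These sequences are stationary and centered, and they satisfy the tail condition.

An active interval meets both $(-\infty,0]$ and $[m,\infty)$ with probability $O(m^{-a})$. If all such intervals are switched off, the past and future become independent. Hence $\alpha(m)=O(m^{-a})$, and Assumption 1 holds.

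**Example 1.** Take $X^{\rm A}$. With probability at least $cn^{-a}$, an active interval of length in $[2n,4n)$ covers $\{1,\dots,n\}$. The column is then zero. So $\mathbf X_n$ has a zero column with probability at least $1-\exp(-cpn^{-a})$.

This proves Theorem 2(ii). It also proves Theorems 2(iii) and 3(iii) for $q=\infty$, since their hypotheses then force $a<\tau$.

**Example 2.** Let $q<\infty$ and $\beta<\tau$, and take $X^{\rm B}$. Choose $\rho\in(0,1)$ with
$$\rho(1+2a/q)>1,\qquad\rho(1+a)<\tau .$$
Let $r\asymp n^\rho$ be a power of two.

By Lemma 3, with probability tending to one, every $w$ with $\|\mathbf X_n'w\|_\infty\le1$ satisfies $P(|\langle X,w\rangle|>1)\le Cn\ell/p$, where $X$ is a fresh column. The Paley–Zygmund inequality for the signs $\epsilon_t$ then gives
$$P\Big(\sum_tw_t^2X_t^2>4\Big)\le Cn\ell/p. \tag{20}$$
As $|X_t|\ge c_0$, this forces $\|w\|\le2/c_0$.

For small $\varepsilon>0$, let $G=\{t:|w_t|>n^{-1/2-\varepsilon}\}$. Suppose $|G|\ge n^{1-\varepsilon}$. By double counting, at least $n^{1-\varepsilon}/2$ intervals of length $r$ each contain at least $rn^{-\varepsilon}/4$ points of $G$. If one of them is active, then
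$$\sum_tw_t^2X_t^2\ge cr^{1+2a/q}n^{-1-3\varepsilon}>4 .$$
This happens with probability at least $c\min(1,n^{1-\varepsilon}r^{-1-a})$, which contradicts (20). Thus $|G|<n^{1-\varepsilon}$.

Let $x$ be the indicator of $\{1,\dots,k\}$, and put $y=\mathbf X_nx$. Fix $q_0\in(2,q)$ and put $\varepsilon_2=\varepsilon(1/2-1/q_0)$. Lemma 2(ii) gives $\|y\|_{q_0}=O_P(n^{1/q_0}\sqrt k)$, and $\|y\|=O_P(\sqrt{nk})$. Uniformly over the vectors $w$ above,
$$\langle w,y\rangle\le n^{-\varepsilon}\|y\|+C|G|^{1/2-1/q_0}\|y\|_{q_0}=O_P\big(n^{1/2-\varepsilon_2}\sqrt k\big).$$
By linear programming duality, the maximum of the left side is the optimal value of basis pursuit. For $k=\lfloor n^{1-\varepsilon_2}\rfloor$ this value is $o_P(k)$, whereas $\|x\|_1=k$. This proves Theorem 2(iii).

Now take i.i.d. symmetric Pareto entries with $2<q<2\tau$. Inequality (20) holds as before. If $|G|\ge n^{1-\varepsilon}$, then some $t\in G$ has $|X_t|>2n^{1/2+\varepsilon}$ with probability at least $c\min(1,n^{1-\varepsilon-q(1/2+\varepsilon)})$. For small $\varepsilon$, this again contradicts (20). The rest of the argument is unchanged, which completes the proof of Corollary 1.

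**Example 3.** Take $X^{\rm C}$. Suppose that (3) holds and $k/k_*\to\infty$. By monotonicity, we may assume $k\le n$. Let $r$ be the largest power of two with $r^a\le p/k$. Then $r\to\infty$ and $r=o(n)$.

With probability at least $cr^{-a}$, an active interval of length $r$ covers the first $r/2$ rows, and no other active interval of length at least $r$ meets them. The column is then constant on these rows, with absolute value $c_0r^{a/q}$. With probability tending to one, at least $ck$ columns have this form. Testing against the unit vector that is constant on these rows gives
$$1+\delta_k(\mathbf X_n/\sqrt n)\ge c\,\frac kn\,r^{1+2a/q}\ge c(k/k_*)^{1-2/s}\to\infty .$$
This proves Theorem 3(ii).

Finally, let $q<\infty$ and $\beta<\tau+1$. Choose $\rho\in(0,1)$ with $\rho(1+2a/q)>1$ and $\rho(1+a)<\tau+1$, and let $r\asymp n^\rho$ be a power of two. Since $pnr^{-1-a}\to\infty$, with probability tending to one some column has an active interval of length $r$ inside $\{1,\dots,n\}$. Its squared norm is at least $c_0^2r^{1+2a/q}\gg n$. This proves Theorem 3(iii).
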